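# Learning a typical deep ReLU network to uniform accuracy is intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a ReLU network in the uniform norm takes exponentially many point samples in the worst case. The known hard instances are specially constructed bump functions, and it was left open whether typical networks are hard as well. We answer this question for networks drawn from the standard He initialization. For width $n$, input dimension polynomially related to $n$, and depth $L$ between a constant and a small power of $n$, the number of samples needed is $n^{\Theta(L^2)}$. Uniform learning of a typical network thus has polynomial sample complexity if and only if the depth stays bounded. The lower bound covers all adaptive randomized algorithms, and it does not depend on asking for high accuracy. If the width is proportional to the input dimension $d$, an algorithm with too few samples makes an error of at least $d^{0.49}$, although typical values of the network are of order one. With enough samples, the network can be recovered exactly.

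## 1 Introduction

Suppose that an unknown function $u:[0,1]^d\to\mathbb R$ is computed by a ReLU network of known architecture, and that we may evaluate it at $m$ points. If an approximation only has to be correct on most inputs, polynomially many samples suffice, by standard VC dimension bounds (Bartlett et al., 2019). In security applications and in scientific computing, however, one wants the error to be small at every input.

Berner, Grohs and Voigtlaender (2023) proved that this is far more expensive. For networks of width $3d$, any algorithm that reaches high uniform accuracy on *every* target needs a number of samples exponential in $d$. Their proof hides a narrow bump between the sample points. This requires carefully coordinated weights, so it does not tell us what happens for an ordinary network. They leave open whether the failure is generic, and their experiments with random teacher networks suggest that it may be. Whether the theorem can explain the instabilities seen in practice depends on the answer.

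We show that the failure is generic for deep networks. Our model of a typical network is the initialization of He et al. (2015): the weights are independent centered Gaussians of variance $2/\text{fan-in}$, and the biases vanish. Such a network satisfies $\mathbb E[u(x)^2]\le 2$ for every $x\in[0,1]^d$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $u$ be a He-initialized network with input dimension $d\ge C$, width $3d$, and $L$ layers, where $C\le L\le d^c$. Then every adaptive randomized algorithm $A$ using at most $d^{cL^2}$ point samples satisfies*
$$\|u-A(u)\|_{L^\infty([0,1]^d)}\ge d^{0.49}$$
*with probability at least $1-1/d$.*

For example, with $L=\lceil\log d\rceil$ layers the network has $O(d^2\log d)$ parameters, but reaching uniform error $1$ takes $d^{\Omega(\log^2 d)}$ samples. With $L=\lfloor d^c\rfloor$ layers it takes $\exp(d^{\Omega(1)})$ samples. The exponent $L^2$ is the correct one.

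**Theorem 1.2.** *In the same setting, a deterministic algorithm using $d^{CL^2}$ point samples recovers $u$ exactly with probability at least $1-1/d$.*

These are special cases of Theorems 2.1 and 2.3, which allow general widths. At a fixed depth, typical networks therefore escape the curse of dimension, which holds in the worst case already for $L=3$. As soon as the depth grows, however slowly, their sample complexity is superpolynomial.

**Remark 1.3.** The exponent $0.49$ can be replaced by any number below $1/2$. This is nearly the largest error possible: estimate (4) below gives $\|u\|_{L^\infty}\le \sqrt d\,L^{O(1)}$ with high probability. With too few samples, no algorithm does much better than returning the zero function.

**Remark 1.4.** Large errors occur throughout the domain. Theorem 2.1 applies to every fixed subcube of side $d^{-c}$. By Fubini's theorem, with probability $1-o(1)$, all but a fraction $o(1)$ of the inputs lie within $\ell^\infty$ distance $d^{-c}$ of a point where the error exceeds $d^{0.49}$. In this sense the learned function has adversarial examples near most inputs, however it was trained.

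### 1.1 Related Work

The closest work is that of Berner et al. (2023), which builds on Grohs and Voigtlaender (2021). Related lower bounds are known for invertible residual networks (Li et al., 2024) and for tanh networks under finite precision (Grohs and Trödler, 2026). All of these concern the worst case.

The learnability of random networks has mostly been studied for average errors. Daniely et al. (2023) give a polynomial-time approximation scheme at constant depth. Das et al. (2019) prove statistical query lower bounds for deep networks with sign activation. Our lower bound is information-theoretic and allows exact values at adaptively chosen points.

Extraction algorithms recover the weights from the places where a network fails to be linear (Rolnick and Kording, 2020; Carlini et al., 2020; Canales-Martínez et al., 2024). Daniely and Granot (2023) prove polynomial guarantees for a class of three-layer networks. Our upper bound takes from this literature the idea of reading weights off the bends of activation boundaries. Ito et al. (2025) observe experimentally that deep trained networks have neurons that almost never change state, and they show how these obstruct a particular attack. Rarely active neurons also drive our lower bound. We prove that no sampling strategy finds them, and that together they have a large effect on the output.

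It is well known that the angle between two fixed inputs decays with depth, at rate $1/L$ in wide networks (Cho and Saul, 2009; Hayou et al., 2019; Jakub and Nica, 2023). Hand and Voroninski (2018) and Matzberger and Prochno (2026) give estimates that are uniform in the input when the layers are sufficiently wide relative to the input dimension and the depth. We need the rate $1/L$ for all inputs at once, without such a width condition and without logarithmic losses. We obtain it from Gordon's (1985) comparison theorem and the Wills functional (Vitale, 1996; Mourtada, 2023). The upper bound also uses the approximate local linearity of random networks, which is familiar from work on adversarial examples (Bartlett et al., 2021).

### 1.2 Notation

We write $|x|$ for the Euclidean norm and $\hat x=x/|x|$ for the *direction* of $x\ne0$. The ReLU $\varrho(t)=\max\{t,0\}$ acts coordinatewise. The letters $g,\gamma$ denote standard Gaussian vectors, and $\varphi$ is their density. The Gaussian width of a set is $\mathrm{gw}(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$.

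Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. We use Gaussian concentration and the inequalities of Bernstein, Sudakov and Chevet in their standard forms (Vershynin, 2018).

## 2 Main Results

### 2.1 Adaptive randomized algorithms

We use the model of Berner et al. (2023). A deterministic algorithm chooses each sample point in $[0,1]^d$ as a function of the earlier points and values. It then returns an element of $L^\infty([0,1]^d)$ that depends only on the observed data.

A *randomized algorithm using $m$ samples on average* is a family $(A_\omega)$ of deterministic algorithms, where $A_\omega$ uses $\mathbf m(\omega)$ samples and $\mathbb E[\mathbf m]\le m$. The seed $\omega$ is independent of the target. All maps are assumed measurable, and running time is unrestricted.

### 2.2 Random neural networks

Let $W^1\in\mathbb R^{n\times d}$, $W^2,\dots,W^{L-1}\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$ have independent standard Gaussian entries. Put
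$$h^0(x)=\frac{x}{\sqrt d},\qquad h^\ell=\sqrt{2/n}\;\varrho(W^\ell h^{\ell-1})\quad(1\le\ell<L),\qquad u=\sqrt2\,\langle a,h^{L-1}\rangle .$$
By homogeneity of $\varrho$, this $u$ is the He-initialized network with architecture $(d,n,\dots,n,1)$. The coordinates of $W^\ell h^{\ell-1}$ are the *preactivations* of the neurons in layer $\ell$.

Let $m^{\rm avg}(\varepsilon)$ be the least $m$ for which some algorithm achieves $\|u-A_\omega(u)\|_{L^\infty([0,1]^d)}\le\varepsilon$ with probability at least $1/2$ over $u$ and $\omega$.

### 2.3 Lower bound

**Theorem 2.1.** *For every $\alpha\in(0,1/2)$ there are $c,C>0$, depending only on $\alpha$, with the following property. Suppose that $n\ge C$, $d\ge n^\alpha$ and $C\le L\le n^{\alpha/200}$. Let $Q\subset[0,1]^d$ be an axis-parallel cube of side at least $n^{-\alpha/200}$, and put*
$$\varepsilon_*=n^{-1/2-\alpha}\min\{d,n\}.$$
*Then every randomized algorithm using $m$ samples on average satisfies*
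$$\mathbb P\big(\|u-A_\omega(u)\|_{L^\infty(Q)}\le\varepsilon_*\big)\le m\,n^{-cL^2}+e^{-n^c}.$$
*This remains true if the algorithm may sample anywhere in $\mathbb R^d$ and is given $W^1,\dots,W^{L-2}$.*

The proof is in Appendix A. Its main ingredient concerns the set $S_\ell$ of directions of all nonzero vectors $h^\ell(x)$, $x\in\mathbb R^d$.

**Theorem 2.2.** *Let $n\ge C$ and $L\le n^{1/20}$, and let $d$ be arbitrary. With probability at least $1-e^{-n^{1/4}}$, we have $\operatorname{diam}S_\ell\le C/\ell$ for all $1\le\ell<L$.*

The lower bound follows from this in three steps.

1. Fix $p_0\in S_{L-2}$. Polynomially many neurons in the last hidden layer have preactivation below $-c\sqrt{\log n}$ at $p_0$.
2. Every sample produces a direction within $C/L$ of $p_0$. It therefore activates a given one of these neurons with probability at most $n^{-cL^2}$. Until that happens, the algorithm cannot distinguish $u$ from the network with these neurons deleted.
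3. Although $S_{L-2}$ has small diameter, it has large Gaussian width. Some input therefore activates many of the unseen neurons at once, in such a way that their contributions add up.

Step 2 must hold for all inputs, since an adaptive algorithm can search for exceptional ones. A union bound over a net fails when $n\asymp d$. Instead, we follow a weighted Wills functional of $S_\ell$ through the layers. It shows that the network discards entropy as it contracts angles, so that $S_\ell$ behaves like a set of only $e^{O(n/\ell)}$ points.

### 2.4 Upper bound

**Theorem 2.3.** *Let $n\ge C$, $3\le L\le n^{1/20}$ and $d\ge CL^2\log n$. There is a deterministic algorithm that uses at most $d\,n^{CL^2}$ samples in $[0,1]^d$ and, with probability at least $1-1/n$, returns a network equal to $u$ on all of $\mathbb R^d$.*

The proof is in Appendix B. We construct a fixed family of $n^{O(L^2)}$ four-dimensional slices of the cube such that any four neurons have a common zero in one of them. The restriction of $u$ to each slice can be learned by a form of binary search. The common zeros then reveal ratios of weights, from which we rebuild the network layer by layer.

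**Corollary 2.4.** *Under the assumptions of Theorem 2.1,*
$$n^{cL^2}\le m^{\rm avg}(\varepsilon)\le d\,n^{CL^2}\qquad\text{for all }0\le\varepsilon\le\varepsilon_* .$$

## 3 Discussion and Limitations

**Discussion.** The difficulty of uniform learning does not require an adversarial choice of weights. Depth alone produces features that are large and practically invisible to sampling. Since the lower bound applies in particular to exact recovery, no extraction attack with a query count polynomial in both width and depth can succeed on typical networks. Up to the constant in the exponent, a very coarse uniform approximation costs as much as exact extraction.

**Limitations and Outlook.** We treat Gaussian weights and zero biases. Other initializations and trained networks are not covered. The depth is limited to a small power of the width. We have not optimized this power or the constants, so the results do not give numerical sample counts for practical architectures. The upper bound counts exact real-valued samples, and its reconstruction step includes an exhaustive search. It would be interesting to find the leading constant in the exponent and to understand the effect of normalization layers and skip connections.

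## A Proof of the lower bound in Section 2.3

Throughout both appendices, $n$ is sufficiently large. If $z,z'$ are standard Gaussians with correlation $\cos\theta$, where $\theta\in[0,\pi]$, and $r=2\sin(\theta/2)$, then the arc-cosine formula of Cho and Saul (2009) gives
$$\mathbb E(\varrho(z)-\varrho(z'))^2=\frac{r^2}2-\chi(\theta),\qquad cr^3\le\chi(\theta):=\frac{\sin\theta-\theta\cos\theta}{\pi}\le\min\Big\{Cr^3,\frac{r^2}4\Big\}.\tag{1}$$

### A.1 Comparison inequalities

For bounded maps $F:S\to\mathbb R^N$ and $\psi:S\to\mathbb R$, define the weighted Wills functional
$$\mathcal W(F,\psi)=\int\sup_{x\in S}e^{\psi(x)}\varphi(y-F(x))\,dy=\mathbb E\sup_{x\in S}e^{\psi(x)+\langle g,F(x)\rangle-|F(x)|^2/2}.$$
It is invariant under translations of $F$, and it is at least $e^{\sup\psi}$. When $F(x)=\beta x$ we write $\mathcal W(\beta S,\psi)$, and we omit $\psi$ if it is zero. Part (b) below is a weighted form of Theorem 4.1 of Mourtada (2023).

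**Lemma A.1.**

*(a) If $S$ is a set of unit vectors contained in a ball of radius $r$, then*
$$\beta\,\mathrm{gw}(S)-\beta^2r^2/2\le\log\mathcal W(\beta S)\le\beta\,\mathrm{gw}(S).$$

*(b) If $|F(x)-F(x')|\le|G(x)-G(x')|$ for all $x,x'\in S$, then $\mathcal W(F,\psi)\le\mathcal W(G,\psi)$.*

*Proof.* The upper bound in (a) is Gaussian concentration. For the lower bound, translate the center of the ball to the origin and apply Jensen's inequality.

For (b), we may assume that $S$ is finite. Let $H(X)=(\sum_xe^{pX_x})^{1/p}$ with $p\ge1$, and put
$$X_x(t)=\psi(x)+\sqrt t\,\langle g,G(x)\rangle+\sqrt{1-t}\,\langle\gamma,F(x)\rangle-\tfrac t2|G(x)|^2-\tfrac{1-t}2|F(x)|^2 .$$
We have $\sum_{x'}\partial_x\partial_{x'}H=\partial_xH$, and $\partial_x\partial_{x'}H\le0$ for $x\ne x'$. Gaussian integration by parts therefore gives
$$\frac d{dt}\mathbb EH(X(t))=-\frac14\sum_{x\ne x'}\big(|G(x)-G(x')|^2-|F(x)-F(x')|^2\big)\,\mathbb E\,\partial_x\partial_{x'}H\ge0 .$$
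Now let $p\to\infty$. ∎

**Lemma A.2.** *Let all points of $S\subset\mathbb R^N$ have norm $s$. If $W\in\mathbb R^{n\times N}$ is standard Gaussian and $\Psi:\mathbb R^n\to\mathbb R$ is $\beta$-Lipschitz, then*
$$\mathbb E\sup_{x\in S}e^{\Psi(Wx)}\le\mathcal W(\beta S)\,\mathbb Ee^{\Psi(s\gamma)}.$$

*Proof.* The case $s=0$ is trivial, so by scaling assume $s=1$. Gordon's theorem concerns centered Gaussian arrays $X,Y$ whose covariances agree within each row, while those of $X$ between different rows are at least those of $Y$. It states that $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically dominated by $\max_i\min_j(Y_{ij}+c_{ij})$, for all constants $c_{ij}$.

Index the rows by $(x,z)\in S\times\mathbb R^n$ and the columns by vectors $v$ with $|v|=\beta$, approximating by finite sets as usual. With an independent $\xi\sim N(0,1)$, take
$$X=\langle v,Wx\rangle+\beta\xi,\qquad Y=\langle v,\gamma\rangle+\beta\langle g,x\rangle,$$
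and the constants $\Psi(z)-\langle v,z\rangle$. The covariances differ by $(\beta^2-\langle v,v'\rangle)(1-\langle x,x'\rangle)$, which is nonnegative and vanishes for $x=x'$.

Since $\sup_z(\Psi(z)-\beta|y-z|)=\Psi(y)$, it follows that $\sup_x\Psi(Wx)+\beta\xi$ is dominated by $\Psi(\gamma)+\beta\sup_x\langle g,x\rangle$. Taking exponential moments proves the claim. ∎

### A.2 The effect of one layer

In this subsection, $S$ is a nonempty set of unit vectors in $\mathbb R^n$, and $W\in\mathbb R^{n\times n}$ is standard Gaussian. We write $S'$ for the set of directions of the nonzero vectors $\varrho(Wx)$, $x\in S$. We begin with a coarse estimate.

**Lemma A.3.** *Put $\delta=\mathrm{gw}(S)/\sqrt n$ and $\delta'=\mathrm{gw}(S')/\sqrt n$. With probability at least $1-Ce^{-cn^{1/3}}$, the set $S'$ is nonempty and*
$$\sup_{x\in S}\Big||\varrho(Wx)|-\sqrt{n/2}\Big|\le\delta\sqrt n+n^{1/3},\qquad \delta'^2+c\,\delta'^3\le\delta^2+Cn^{-1/6}.$$

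*Proof.* The set $S'$ is empty with probability at most $2^{-n}$. For the first inequality, apply Lemmas A.2 and A.1(a) to $\Psi(z)=\pm(|\varrho(z)|-\sqrt{n/2})$. Gaussian concentration gives $\mathbb Ee^{\Psi(\gamma)}\le C$, so Markov's inequality applies.

For the second inequality, put $g_\theta=\gamma\cos\theta+g\sin\theta$ for $\theta\in[0,\pi]$, and
$$U_\theta=\sum_i\min\{\varrho(-\gamma_i),\varrho(g_{\theta,i})\}^2 .$$
Integrating over a planar wedge of angle $\theta$ shows that $\mathbb EU_\theta\ge c_0n\theta^3$. By Bernstein's inequality and a net in $\theta$, all the quantities $U_\theta$ and $|\varrho(g_\theta)|^2$ are within $n^{5/6}$ of their means, except with probability $Ce^{-cn^{2/3}}$. Assume that this holds.

Define $s>0$ by $s^2+c_0s^3=\delta^2+4n^{-1/6}$. Let $B_g$ be the set of $z$ for which $\varrho(z)$ is nonzero and its direction $p$ satisfies $\langle g,p\rangle\ge s\sqrt n$. Take $z\in B_g$ and let $I=\{i:z_i>0\}$. Since $z_I$ is a multiple of $p$ and $z_{I^c}\le0$,
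$$|z-\gamma|^2\ge|\gamma_I|^2-\langle\gamma,p\rangle^2+|\varrho(\gamma)_{I^c}|^2=|\varrho(\gamma)|^2+|\varrho(-\gamma)_I|^2-\langle\gamma,p\rangle^2 .$$
Write $(\langle\gamma,p\rangle,\langle g,p\rangle)=t(\cos\theta,\sin\theta)$ with $t>0$. Then $t=\langle g_\theta,p\rangle\le|\varrho(g_\theta)_I|\le\sqrt n$. Hence $\theta\ge\sin\theta\ge s$, and
$$\langle\gamma,p\rangle^2\le|\varrho(g_\theta)|^2-|\varrho(g_\theta)_{I^c}|^2-s^2n.$$
Combining these estimates gives
$$|z-\gamma|^2\ge s^2n+|\varrho(\gamma)|^2-|\varrho(g_\theta)|^2+U_\theta\ge n(\delta^2+n^{-1/6}).$$
As $\delta\le1$, we obtain $\operatorname{dist}(\gamma,B_g)\ge\delta\sqrt n+n^{1/3}/3$.

Now apply Lemma A.2, conditionally on $g$, to $\Psi=-\operatorname{dist}(\cdot,B_g)$. This yields
$$\mathbb P(WS\cap B_g\ne\emptyset)\le e^{-n^{1/3}/3}+Ce^{\sqrt n-cn^{2/3}}.$$
By Markov's inequality, outside a set of $W$ of probability $Ce^{-cn^{1/3}}$, a median of $\sup_{p\in S'}\langle g,p\rangle$ is at most $s\sqrt n$. Then $\delta'\le s+n^{-1/2}$, which proves the claim. ∎

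The next lemma is the central estimate. Fix $T\ge1$. For a reference point $x_0\in S$, define
$$Z(S,x_0;\beta,\tau)=\mathcal W(\beta S,\psi),\qquad\psi(x)=\tau n\sqrt{|x-x_0|^2+T^{-2}}.$$
Passing through a layer allows us to increase both $\beta$ and $\tau$, at a cost that is only quadratic in the increments.

**Lemma A.4.** *There is an absolute constant $\tau_*\in(0,1/4)$ with the following property. Suppose that $\eta>0$ and*
$$\frac{\sqrt n}{\tau_*}\le\beta\le\beta'\le n,\qquad0\le\tau\le\tau'\le\tau_*\min\Big\{1,\frac{\beta'^2}{nT}\Big\},\qquad\zeta:=\eta+\Big(1-\frac\beta{\beta'}\Big)+\frac1T\le\tau_*.$$
*Let $E$ be the event that $\|W\|\le3\sqrt n$ and $|\varrho(Wx)|\ge R:=(1-\eta)\sqrt{n/2}$ for all $x\in S$. Let $x_0'$ be the direction of $\varrho(Wx_0)$. Then*
$$\mathbb E\big[\mathbf 1_E\,Z(S',x_0';\beta',\tau')\big]\le Cn^4\exp\Big(Cn\big(\zeta^2+(\sqrt{\tau'}-\sqrt\tau)^2\big)\Big)\,Z(S,x_0;\beta,\tau).$$

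*Proof.* Denote the two functionals by $Z'$ and $Z$. The constants below do not depend on $\tau_*$ once it is small enough.

**Step 1: Removing the normalization.** Put $\gamma_0=Wx_0$, $b=\beta'/R\ge1/\tau_*$ and $\kappa=\tau'n/R$. Define
$$\Psi_0(z)=\kappa\sqrt{|\varrho(z)-\varrho(\gamma_0)|^2+R^2/T^2}+b\langle g,\varrho(z)\rangle-\tfrac12b^2|\varrho(z)|^2,$$
and let $\Psi(z)=\sup_v(\Psi_0(z+v)-\beta|v|)$. Since $\Psi_0$ is bounded above, $\Psi$ is a finite $\beta$-Lipschitz majorant of $\Psi_0$.

On $E$, the direction of $\varrho(Wx)$ is the metric projection of $\varrho(Wx)/R$ onto the unit ball. This projection is a contraction, so Lemma A.1(b) gives $Z'\le\mathbb E_g\sup_{x\in S}e^{\Psi(Wx)}$.

**Step 2: Reduction to one point.** Move each $x\in S$ toward $x_0$ along a great circle, by at most $n^{-3}$, so that its angle $\theta$ with $x_0$ becomes a multiple of $n^{-3}$. On $E$, this changes $\Psi(Wx)$ by at most $1$. Let $S_\theta$ be the set of moved points with angle $\theta$, and put
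$$r=2\sin(\theta/2),\qquad \bar r=\sqrt{r^2+T^{-2}}\le3.$$
Splitting according to whether $|g|\le n^2$, we find
$$e^{\tau n\bar r}\,\mathcal W(\beta S_\theta)\le eZ+e^{\sup\psi}\,\mathbb E\big[e^{n|g|};|g|>n^2\big]\le4Z.$$

Condition on $g$ and $\gamma_0$, and apply Lemma A.2 to the projection of $S_\theta$ onto $x_0^\perp$. This projection is a translate of $S_\theta$, and its points have norm $\sin\theta$. Summing over $\theta$ gives
$$\mathbb E[\mathbf 1_EZ']\le Cn^3Z\max_\theta e^{-\tau n\bar r}\,\mathbb Ee^{\Psi(\gamma_0\cos\theta+\gamma\sin\theta)}.$$
We have $(\tau'-\tau)\bar r-c\tau'\bar r^2\le(\sqrt{\tau'}-\sqrt\tau)^2/c$. It therefore suffices to prove
$$\mathbb Ee^{\Psi(\gamma_0\cos\theta+\gamma\sin\theta)}\le Cn\exp\big(n(\tau'\bar r-c\tau'\bar r^2+C\zeta^2)\big).\tag{2}$$

**Step 3: Factorization.** For $q\in\{1/n,2/n,\dots\}$, put
$$\lambda=\frac{b^2}q,\qquad\nu=\frac{2\tau'}{(1-\eta)\bar r},\qquad\mu=\frac{\nu\lambda}{\nu+\lambda}.$$
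The assumptions give $\nu/b^2\le\tau'nT/\beta'^2\le\tau_*$ and $\nu\bar r^2\le4\tau'\bar r$.

For every $v$, some $q$ satisfies
$$\beta|v|\ge\frac{\lambda|v|^2}2+\frac{\beta^2}{2\lambda}-1.$$
Indeed, round $b^2|v|/\beta$ up to the next admissible $q$, and use $\beta^2/b^2\le n$. Also, for every $X\ge0$,
$$\kappa X\le\frac{\mu X^2}2+\frac{n\nu\bar r^2}4+\frac{\kappa^2}{2\lambda}.$$
This is trivial if $\kappa=0$, and otherwise the last two terms sum to $\kappa^2/(2\mu)$.

After these two substitutions, the supremum over $v$ factors over the coordinates. The left side of (2) is thus at most
$$e\sum_q\exp\Big(\frac{n\nu(\bar r^2+T^{-2})}4-\frac{\beta^2-\kappa^2}{2\lambda}\Big)(\mathbb EJ)^n,\tag{3}$$
where, for scalar standard Gaussians $z,z_0$ with correlation $\cos\theta$,
$$J=\int_{\mathbb R}\sup_{v\in\mathbb R}\;\varphi\big(y-b\varrho(z+v)\big)\exp\Big(\frac\mu2\big(\varrho(z+v)-\varrho(z_0)\big)^2-\frac\lambda2v^2\Big)dy.$$

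**Step 4: One coordinate.** Put $D=\varrho(z)-\varrho(z_0)$ and $s=\varrho(z+v)-\varrho(z)$. Define $\sigma>1$ by
$$\sigma^2=1+\frac{b^2}{\lambda-\mu}=1+q+\frac{\nu q^2}{b^2}\le\Big(1+\frac q2\Big)^2.$$

Suppose first that $z\ge0$. We have $|s|\le|v|$, and completing the square gives
$$\mu(D+s)^2-\lambda s^2=\nu D^2-(\lambda-\mu)(s-s_0)^2$$
for some $s_0$ independent of $s$. Maximizing over $s\in\mathbb R$ and integrating yields $J\le\sigma e^{\nu D^2/2}$.

Suppose next that $z<0$. Then $s\ge0\ge D$, so $(D+s)^2\le D^2+s^2$. Moreover $v^2\ge s^2+2s|z|$. Hence
$$J\le e^{\nu D^2/2}\int\varphi(y)\sup_{s\ge0}e^{(by-\lambda|z|)s-(b^2+\lambda-\mu)s^2/2}\,dy .$$
The supremum equals $1$ for $y\le\lambda|z|/b$, and it is at most $e^{(1-\sigma^{-2})y^2/2}$ otherwise. Thus
$$J\le e^{\nu D^2/2}\Big(1+\int_{\lambda|z|/b}^\infty\big(\varphi(y/\sigma)-\varphi(y)\big)dy\Big).$$
The last integral is at most $\sigma-1$. By Fubini's theorem, its expectation over the event $z<0$ is at most
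$$\frac b\lambda\int_0^\infty y\big(\varphi(y/\sigma)-\varphi(y)\big)dy\le\frac{q(\sigma^2-1)}b .$$

Let $\Delta=\mathbb Ee^{\nu D^2/2}-1$. The two cases together give
$$\mathbb EJ\le\frac{1+\sigma}2+\frac{q(\sigma^2-1)}b+\sigma\Delta\le\Big(1+\frac q4\Big)\Big(1+\frac{q^2}b\Big)\big(1+(1+q)\Delta\big).$$
Now $\log(1+q/4)\le q/4-c\min\{q,q^2\}$, while $\log(1+q^2/b)\le\min\{q/\sqrt b,\,q^2/b\}$. Since $b\ge1/\tau_*$ is large,
$$\log\mathbb EJ\le q/4-c_1\min\{q,q^2\}+(1+q)\Delta .$$

**Step 5: Summation.** The assumptions imply
$$\frac{\beta^2-\kappa^2}{2\lambda}=\frac{nq}4(1-\eta)^2\frac{\beta^2}{\beta'^2}-\frac{q\tau'^2n^2}{2\beta'^2}\ge\frac{nq}4(1-2\zeta).$$
The terms $q/4$ therefore cancel, and the summand in (3) is at most $e^{n(F_1+F_2)}$, where
$$F_1=\frac{\nu(\bar r^2+T^{-2})}4+\Delta,\qquad F_2=q(\Delta+\zeta)-c_1\min\{q,q^2\}.$$

We have $|D|\le|z-z_0|$, where $z-z_0\sim N(0,r^2)$, and $\nu r^2$ is small. Thus (1) gives
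$$\Delta\le\nu(r^2/4-cr^3)+C\nu^2r^4,$$
and in particular $\Delta\le C\tau'\bar r$. Using $r^3/\bar r^2\ge\bar r-2/T$, we get
$$F_1\le\frac{\nu\bar r^2}2-c\nu r^3+C\nu^2r^4\le\tau'\bar r-c\tau'\bar r^2+C\tau'\bar r\zeta+C\tau'^2\bar r^2 .$$
Since $\Delta+\zeta$ is small, we also have
$$F_2\le C(\tau'^2\bar r^2+\zeta^2)-\tfrac{c_1}2\min\{q,q^2\}.$$
For small $\tau_*$, it follows that
$$F_1+F_2\le\tau'\bar r-c\tau'\bar r^2+C\zeta^2-\tfrac{c_1}2\min\{q,q^2\}.$$
Finally, $\sum_qe^{-c_1n\min\{q,q^2\}/2}\le Cn$. This proves (2). ∎

### A.3 Proof of Theorem 2.2

Put $\delta_\ell=\mathrm{gw}(S_\ell)/\sqrt n\le1$. Let $G$ be the event that $S_1\ne\emptyset$ and that, in every later hidden layer, $\|W^\ell\|\le3\sqrt n$ and the conclusions of Lemma A.3 hold. Then $\mathbb P(G^c)\le CLe^{-cn^{1/3}}$.

We have $n^{-1/6}\le\ell^{-3}$. For large $C_0$, the value $C_0/(\ell+1)$ substituted for $\delta'$ makes $\delta'^2+c\delta'^3$ exceed $(C_0/\ell)^2+C\ell^{-3}$. Induction therefore shows that, on $G$,
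$$\delta_\ell\le\frac{C_0}\ell,\qquad\sup_{x\in S_\ell}\Big|\sqrt{2/n}\,|\varrho(W^{\ell+1}x)|-1\Big|\le\frac{C_1}\ell,\tag{4}$$
where the second inequality is for $\ell\le L-2$.

We improve this by showing that $K_\ell:=3+\ell^{3/2}\delta_\ell$ stays bounded. Let $\ell$ exceed a large absolute constant, and put $T=\lfloor\ell/3\rfloor$ and $\ell_0=\ell-2T$. Condition on the first $\ell_0$ layers, assuming that $\delta_{\ell_0}\le C_0/\ell_0$. Then $K:=K_{\ell_0}\le C_2\sqrt T$. Choose $x_0\in S_{\ell_0}$, and let $x_i\in S_{\ell_0+i}$ be its successive images. For $0\le i\le2T$, put
$$\beta_i=\frac{C_2\sqrt{nT}}{\tau_*}\,K^{-\varrho(1-i/T)},\qquad\tau_i=\tau_*\,\varrho(i/T-1)^2,\qquad Z_i=Z(S_{\ell_0+i},x_i;\beta_i,\tau_i).$$
Thus $\beta$ increases during the first $T$ layers, and $\tau$ increases during the next $T$.

Lemma A.1(a) gives $\log Z_0\le\beta_0\sqrt n\,\delta_{\ell_0}\le Cn/T$. Lemma A.4 applies to each step with $\eta=C_1/T$ and $\zeta\le C(\log K)/T$, and by (4) its event $E$ holds on $G$. Iterating it and using $T\log n\le n/T$, we obtain
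$$\mathbb E[\mathbf 1_GZ_{2T}]\le\exp(Cn\log^2K/T).$$
So on $G$, except with probability $e^{-n/T}$, we have $\log Z_{2T}\le Cn\log^2K/T$.

Let $r=\sup_{x\in S_\ell}|x-x_{2T}|$. Since $\log Z_{2T}\ge\tau_*nr$, we conclude that
$$r\le C\log^2K/T.\tag{5}$$
Lemma A.1(a) now gives
$$\mathrm{gw}(S_\ell)\le\frac{\log Z_{2T}}{\beta_{2T}}+\frac{\beta_{2T}\,r^2}2\le C\sqrt n\,T^{-3/2}\log^4K.$$
In other words, $K_\ell\le C\log^4K_{\ell_0}$.

Take a union bound over $\ell$. Since $\ell_0<\ell$, induction bounds all $K_\ell$ by an absolute constant. Then (5) proves the theorem for large $\ell$, and for bounded $\ell$ it is trivial. ∎

### A.4 Proof of Theorem 2.1

We first record that a fixed pair of inputs does not collapse faster than this.

**Lemma A.5.** *Let $x,x'\ne0$ satisfy $|\hat x-\hat x'|\ge s$, where $0<s\le1$. With probability at least $1-CLe^{-cn(s/L)^6}$, the following holds for all $\ell<L$. The norms of $h^\ell(x)$ and $h^\ell(x')$ are within a factor $2$ of their values at $\ell=0$, and their directions are at distance $s_\ell\ge cs/L$.*

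*Proof.* Let $\xi=(c_1s/L)^3$ with $c_1$ small. Apply a layer to the two current directions. By Bernstein's inequality, the entries of the resulting Gram matrix are within $\xi$ of their conditional means, except with probability $Ce^{-cn\xi^2}$. This gives the norm bounds and, by (1),
$$s_{\ell+1}^2\ge\max\{s_\ell^2-Cs_\ell^3,\;s_\ell^2/2\}-C\xi .$$
As long as $s_\ell\ge c_1s/L$, we have $\xi\le\min\{s_\ell^3,c_1s_\ell^2\}$. Then $1/s_{\ell+1}\le1/s_\ell+C$, with $C$ independent of $c_1$. By induction, $1/s_\ell\le1/s+CL\le L/(c_1s)$. ∎

We now prove the theorem. Constants may depend on $\alpha$, and *likely* means with probability at least $1-Ce^{-n^c}$. Let $D=\min\{d,n\}$, let $s$ be the side of $Q$, and write $h=h^{L-2}$. If $w_j$ denotes the $j$-th row of $W^{L-1}$, then
$$u=\frac2{\sqrt n}\sum_ja_j\,\varrho(\langle w_j,h\rangle).$$

**Step 1: A wide set of features.** By the Gilbert–Varshamov bound, $Q$ has $e^{cd}$ vertices at mutual distances at least $s\sqrt d/2$. A fraction at least $s/5$ of them have norms in a common interval of length $s\sqrt d/4$. At most one has norm below $s\sqrt d/4$, and we discard it. The identity
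$$|x||x'|\,|\hat x-\hat x'|^2=|x-x'|^2-(|x|-|x'|)^2$$
shows that the directions of the remaining points are $s/4$-separated. Let $X$ consist of $\lceil\exp(Dn^{-\alpha/8})\rceil$ of these points.

Since $n(s/L)^6\ge n^{1-0.06\alpha}$, it is likely that Lemma A.5 holds for all pairs in $X$ and that $\operatorname{diam}S_{L-2}\le C/L$. Fix $W^1,\dots,W^{L-2}$ with these properties. From now on, the algorithm may depend on them.

Let $P$ be the set of directions of $h(x)$, $x\in X$, and fix $p_0\in P$. Let $\Gamma$ be the Gaussian width of the projection of $P$ onto $p_0^\perp$. We have $|h(x)|\ge s/8$ on $X$, and Sudakov's inequality gives
$$\Gamma\ge c\,\frac sL\sqrt{\log|X|}-1\ge\sqrt D\,n^{-\alpha/8}.$$

**Step 2: Neurons that the algorithm never activates.** Put $k=Dn^{-\alpha/2}\in[n^{\alpha/2},n^{1-\alpha/2}]$. Choose $t$ with $\mathbb P(N(0,1)\le-t)=k/n$, so that $t^2\ge(\alpha/2)\log n$. Define
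$$H=\{j:\langle w_j,p_0\rangle\le-t\},\qquad v=\frac2{\sqrt n}\sum_{j\in H}a_j\varrho(\langle w_j,h\rangle),\qquad u_0=u-v.$$
Let $w_j^\perp$ be the component of $w_j$ orthogonal to $p_0$. Conditionally on all the numbers $\langle w_j,p_0\rangle$, the vectors $w_j^\perp$ with $j\in H$ are standard Gaussian in $p_0^\perp$ and independent of $(u_0,\omega)$. They are therefore independent of the sample points that $A_\omega$ chooses when it is run on $u_0$.

Consider one such point. If $h$ vanishes there, so does $v$. Otherwise, the direction $p$ of $h$ satisfies $|p-p_0|\le C/L$, and hence $\langle p,p_0\rangle\ge1/2$. A neuron $j\in H$ can then be active only if $\langle w_j^\perp,p-p_0\rangle>t/2$. This has probability at most $e^{-ct^2L^2}$.

If $v$ vanishes at all these points, the runs on $u$ and on $u_0$ coincide. A union bound over the points and neurons, together with $L\ge C$, gives
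$$\mathbb P\big(A_\omega(u)\ne A_\omega(u_0)\big)\le mn\,e^{-ct^2L^2}\le m\,n^{-cL^2}.\tag{6}$$

**Step 3: These neurons have a large effect.** It is likely that $k/2\le|H|\le2k$ and $\max_j|\langle w_j,p_0\rangle|\le n^{\alpha/20}$. In that case, both $\sqrt{|H|}$ and the norm of $(\langle w_j,p_0\rangle)_{j\in H}$ are $o(\Gamma)$.

Let $M$ be the matrix with rows $w_j^\perp$, $j\in H$, and let $y$ be the direction of $a_H=(a_j)_{j\in H}$. Given $y$, we have $\mathbb E\max_{p\in P}\langle y,Mp\rangle=\Gamma$. Chevet's inequality gives $\mathbb E\max_{p\in P}|Mp|\le\Gamma+\sqrt{|H|}$. By concentration, it is likely that
$$|a_H|\ge\frac{\sqrt k}2,\qquad|\varrho(y)|^2\ge0.4,\qquad\max_{p\in P}\langle y,Mp\rangle\ge0.999\,\Gamma,\qquad\max_{p\in P}|Mp|\le1.001\,\Gamma .$$
A point $p$ attaining the first maximum then satisfies $|Mp-\Gamma y|\le0.07\,\Gamma$. So the vector $(\langle w_j,p\rangle)_{j\in H}$ is within $0.1\,\Gamma$ of $\Gamma y$, and
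$$\sum_{j\in H}a_j\varrho(\langle w_j,p\rangle)\ge|a_H|\,\Gamma\,\big(|\varrho(y)|^2-0.1\big)\ge0.15\,\Gamma\sqrt k .$$
Since $v$ is continuous, it is therefore likely that
$$\|v\|_{L^\infty(Q)}\ge cs\,\Gamma\sqrt{k/n}\ge cD\,n^{-1/2-\alpha/2}>2\varepsilon_* .\tag{7}$$

**Step 4: The effect cannot be guessed.** Condition on $\omega$ and on all weights except $a_H$. Then $f=u_0-A_\omega(u_0)$ is fixed, and $v$ depends linearly on the standard Gaussian vector $a_H$.

By the triangle inequality, the set $\{a_H:\|f+v\|_{L^\infty(Q)}\le\varepsilon_*\}$ lies in a translate of the symmetric convex set $\{a_H:\|v\|_{L^\infty(Q)}\le2\varepsilon_*\}$. Translating a symmetric convex set does not increase its Gaussian measure (Anderson, 1955). Hence
$$\mathbb P\big(\|u-A_\omega(u_0)\|_{L^\infty(Q)}\le\varepsilon_*\big)\le\mathbb P\big(\|v\|_{L^\infty(Q)}\le2\varepsilon_*\big).$$
Together with (6) and (7), this proves the theorem. ∎

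## B Proof of the upper bound in Section 2.4

### B.1 Slices on which any four neurons meet

Let $\delta=1/(C_3L)$ and $k=\lceil C_4L^2\log n\rceil$, where $C_3$ is a large integer and $C_4$ is then chosen large. Fix two disjoint *blocks* of $k$ input coordinates. A *slice* is a set of the form
$$\Big\{\tfrac12\Big(\mathbf 1+\delta\sum_{i=1}^4t_iv_i\Big):t\in[-1,1]^4\Big\}$$
in the coordinates of one block, with all other coordinates zero. Here $v_1,\dots,v_4\in\{\pm1\}^k$, and $\mathbf 1,v_1,\dots,v_4$ must be linearly independent. There are at most $2\cdot16^k=n^{O(L^2)}$ slices, and all of them lie in $[0,3/4]^d$. We call a neuron positive, negative or zero according to its preactivation.

**Lemma B.1.** *With probability at least $1-n^{-2}$, both of the following hold.*

*(a) For each block, any four distinct hidden neurons vanish together at an interior point of some slice of that block.*

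*(b) If $x,x'$ lie in slices of different blocks, then every hidden layer has at least five neurons that are positive at $x$ and negative at $x'$.*

*Proof.* By homogeneity, we may take the input $h^0$ to be
$$p=p_0+\frac{\delta}{\sqrt k}\sum_it_iv_i,\qquad p_0=\frac{\mathbf 1}{\sqrt k}.$$
Except with probability $Le^{-cn}$, all preactivations are $n^L$-Lipschitz in $p$. Fix an $n^{-2L}$-net of every slice. These nets have at most $e^{3k}$ points in total. Since $k=o(n/L^6)$, we may take union bounds over all pairs of net points for events of probability $e^{-cn/L^6}$.

For (b), inputs from different blocks are orthogonal. By Lemma A.5, for a given pair of net points and given earlier layers, each neuron is at least $1/n$ at the first point and at most $-1/n$ at the second with probability at least $c/L$. Fewer than five neurons of a layer do so with probability at most $e^{-cn/L}$. A union bound and the Lipschitz estimate give (b).

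For (a), fix a block. Let $J^\ell\in\mathbb R^{n\times k}$ be the linear map obtained from $h^\ell$ by freezing all activations at their states at $p_0$, and let $J^0$ be the identity on $\mathbb R^k$. By symmetry, the conditional mean of $|J^{\ell+1}y|^2$ is $|J^\ell y|^2$. Apply Bernstein's inequality with relative accuracy $1/(1000L)$ on a net of the unit sphere of $\mathbb R^k$. It shows that all singular values of all $J^\ell$ lie in $[0.99,1.01]$, except with probability $e^{-cn/L^2}$.

Put $R^\ell=h^\ell(p)-J^\ell p$, so that $R^0=0$. The coordinate of $R^{\ell+1}$ belonging to a row $w$ is $\sqrt{2/n}$ times
$$\mathbf 1_{\langle w,h^\ell(p_0)\rangle>0}\,\langle w,R^\ell\rangle+\big(\mathbf 1_{\langle w,h^\ell(p)\rangle>0}-\mathbf 1_{\langle w,h^\ell(p_0)\rangle>0}\big)\langle w,h^\ell(p)\rangle .$$
If $|R^\ell|\le\delta$, then $|h^\ell(p)-h^\ell(p_0)|\le C\delta$. The second term is then supported on a double wedge of probability at most $C\delta$. Conditionally on this wedge, both terms have second moment at most $C\delta^2$. Thus the conditional mean of $|R^{\ell+1}|^2$ is at most $|R^\ell|^2+C\delta^3$.

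By Bernstein's inequality, this mean is exceeded by $\delta^3$ with probability at most $e^{-cn\delta^6}$. Induction and the choice of $C_3$ give $|R^\ell|^2\le CL\delta^3\le(\delta/1000)^2$ at all net points.

For a neuron $j$ in layer $\ell+1$ with row $w$, let $\gamma_j=U^{\mathsf T}w$, where $U$ is the isometry in the polar decomposition of $J^\ell$. The $\gamma_j$ are independent standard Gaussian vectors in $\mathbb R^k$, and $|(J^\ell)^{\mathsf T}w-\gamma_j|\le0.01|\gamma_j|$. Put $v_j=\operatorname{sign}\gamma_j$. For large $C_4$, the following bounds hold for all neurons $j\ne j'$ and all net points, except with probability $n^{-3}$:

- $|\gamma_j|\le2\sqrt k$ and $\langle\gamma_j,v_j\rangle\ge3k/4$;
- $|\langle\gamma_j,v_{j'}\rangle|$, $|\langle v_j,v_{j'}\rangle|$ and $|\langle v_j,\mathbf 1\rangle|$ are at most $k/100$;
- $|\langle w,h^\ell(p_0)\rangle|$ and $|\langle w,R^\ell\rangle|$ are at most $\delta\sqrt k/100$.

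The sign vectors of any four neurons therefore define a slice. On this slice, their preactivations $z_j$ satisfy
$$\Big|\frac{z_j}{\delta\sqrt k}-t_j\,\frac{\langle\gamma_j,v_j\rangle}k\Big|\le\frac14 .$$
So $z_j$ is strictly positive on the face $t_j=1$ and strictly negative on the face $t_j=-1$. The Poincaré–Miranda theorem gives a common zero, which must be an interior point. ∎

### B.2 Learning the network on the slices

Assume the conclusions of Lemma B.1. A *pattern* $I=(I_1,\dots,I_{L-1})$ selects at least five neurons in each hidden layer. Replace $\varrho$ by the identity at the selected neurons and by zero at the others. This turns each preactivation $z_j$ into a linear form $z_j^I$, and $u$ into a linear form $u^I$. By (b), the positive neurons at any point $x$ of a slice form a pattern $I(x)$.

Almost surely, the following hold for the five-dimensional linear span $V$ of every slice.

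- **(G1)** For every pattern, the linear feature maps of all layers are injective on $V$, and any five of the forms $z_j^I$ are linearly independent on $V$.
- **(G2)** Different patterns give different restrictions $u^I|_V$.

Property (G1) follows by induction on the layers. Given the earlier layers, the forms of a new layer are independent nondegenerate Gaussian vectors in $V^*$. Property (G2) holds because different patterns contain different input-output paths, and hence give different polynomials in the weights.

By (G1), at most four neurons vanish at any point $x$ of a slice. Moreover, their forms $z_j^{I(x)}$ have independent differentials along the slice.

The inequalities $z_j^I\ge0$ for $j\in I$ and $z_j^I\le0$ for $j\notin I$ define a convex polytope in a slice, on which $u=u^I$. We call it a *cell* if it has dimension four. The cells tile the slice. Counting regions of hyperplane arrangements layer by layer shows that there are at most $N=(n+1)^{4L}$ of them.

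**Lemma B.2.** *With $d\,n^{CL^2}$ samples, one can determine all cells of all slices, together with their gradients $\nabla u^I\in\mathbb R^d$, except with an additional failure probability $2n^{-2}$.*

*Proof.* We first show that no cell is extremely thin. After rescaling, the inequalities of a cell in the coordinates $t$ have coefficients that are integer polynomials of degree at most $L$ in the weights. By Cramer's rule, five affinely independent vertices span a simplex of volume $|F|/(24|F_1\cdots F_5|)$. Here $F,F_1,\dots,F_5$ are nonzero integer polynomials of degree at most $20L$, taken from a fixed list of at most $e^{n^2}$ polynomials.

A nonzero integer polynomial has Gaussian $L^2$ norm at least $1$, as one sees from a Hermite coefficient of top degree. The inequality of Carbery and Wright (2001) thus gives $\mathbb P(|F|\le\xi)\le CL\,\xi^{1/(20L)}$. Also, $|F_i|\le n^{CL}$ if all weights are at most $n$ in absolute value. So, except with probability $n^{-2}$, every cell has volume at least $e^{-2n^3}$. Triangulate $[-1,1]^4$ into $24$ simplices. By convexity, each cell contains a ball of radius $e^{-3n^3}$ inside one of them.

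We now use the following theorem of Goldberg and Marmolejo-Cossío (2018). Suppose that a simplex of fixed dimension is partitioned into at most $N$ convex polytopes, and that an oracle returns the label of a polytope containing a queried point. Then a deterministic algorithm makes $\operatorname{poly}(N,\log(1/\xi))$ queries such that the convex hulls of equally labeled query points together form a $\xi$-net of the simplex. With $\xi=e^{-4n^3}$, running it on our $24$ simplices must query a point of every cell.

By (G2), we can use gradients as labels, numbered in order of first appearance. Over all possible sequences of labels, the algorithm can query only a fixed finite set of points. Almost surely, no neuron vanishes at any of these points. Hence forward differences with a small enough fixed step give the exact gradient at all of them, with probability at least $1-n^{-2}$. Each gradient costs $d+1$ samples.

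We now know all forms $u^I$ that occur on the slice. The hyperplanes $\{u^I=u^{I'}\}$ cut the slice into $O(N^8)$ chambers. On each chamber, $u$ equals a single one of these forms, and one more sample identifies it. This determines the cells. The total number of samples is $2\cdot16^k\,(d+1)\operatorname{poly}(N,n)\le d\,n^{CL^2}$. ∎

### B.3 Proof of Theorem 2.3

We show that the data of Lemma B.2 almost surely determine $u$. Each use of "almost surely" below concerns finitely many patterns, slices and sets of neurons.

**Step 1: Recognizing the layer of a neuron.** Let $j$ be a neuron in layer $\ell$ or later. Under a pattern $I$, the form $z_j^I$ is a linear combination of the preactivations of layer $\ell$. Its coefficient vector $\pi\in\mathbb R^n$ is independent of $W^\ell$. If $j$ lies in layer $\ell$, then $\pi$ is a standard basis vector. Otherwise, its support is almost surely $I_\ell$.

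By this independence, the following hold almost surely. All entries of $\pi^{\mathsf T}W^\ell$ are nonzero. For any two distinct columns, the ratio of the corresponding entries is the same for $\pi$ and $\pi'$ only if $\pi$ and $\pi'$ are parallel.

By Lemma B.1(b), patterns from different blocks differ in every layer. We conclude:

- **(G3)** If such a ratio occurs for patterns from both blocks, then it belongs to a single neuron of layer $\ell$, and every occurrence of it comes from that neuron.

**Step 2: The first layer.** At a generic point of a facet between two cells, exactly one neuron vanishes. The gradient jumps there by a nonzero multiple of $\pi^{\mathsf T}W^1$. By Lemma B.1(a), every neuron of the first layer produces such facets in both blocks. By (G3), the jumps that occur in both blocks, up to scaling, are exactly the rows of $W^1$.

**Step 3: The next layer up to signs.** Let $\ell\le L-2$. Suppose that we know the earlier layers up to order and positive scaling. Suppose also that we know functions $\tilde z_i=\lambda_iz_i$ for the neurons $i=1,\dots,n$ of layer $\ell$, where the $\lambda_i\ne0$ are unknown.

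For each $i\ge3$, find all interior points $x$ of slices with the following two properties:

- among the first $\ell$ layers, exactly the neurons $1,2,i$ of layer $\ell$ vanish at $x$;
- arbitrarily close to $x$, the restriction of $u$ to the slice fails to be locally affine at points off the zero sets of these three neurons.

By (G1), these are the points at which the three neurons and exactly one later neuron $j$ vanish. Put $I=I(x)$. The functions $(y_1,y_2,y_3,y_4)=(z_1,z_2,z_i,z_j^I)$ are affine coordinates on the slice near $x$. In these coordinates,
$$z_j=y_4+\sum_{r=1}^3c_r\varrho(y_r),\qquad u=u^I+\sum_{r=1}^3b_r\varrho(y_r)+b\,\varrho(z_j).$$
Here $b\ne0$ almost surely, and $(c_1,c_2,c_3)$ is proportional to the entries $1,2,i$ of $\pi^{\mathsf T}W^{\ell+1}$.

The data therefore reveal the surface $\{z_j=0\}$ near $x$. Complete $\tilde z_1,\tilde z_2,\tilde z_i$ to affine coordinates in any way. Since $\varrho(y)=(y+|y|)/2$, the surface is the graph of an affine function plus a nonzero multiple of
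$$\frac{c_1}{|\lambda_1|}|\tilde z_1|+\frac{c_2}{|\lambda_2|}|\tilde z_2|+\frac{c_3}{|\lambda_i|}|\tilde z_i|.$$
We can thus read off these three coefficients up to a common factor.

Keep the triples for which the ratio of the first two coefficients occurs in both blocks, and group them by this ratio. By (G3) and Lemma B.1(a), the groups correspond exactly to the neurons $j$ of layer $\ell+1$, and each group contains a triple for every $i\ge3$. We obtain a nonzero multiple $\tilde w_j$ of each row $(W^{\ell+1}_{ji}/|\lambda_i|)_{i}$.

**Step 4: The signs of layer $\ell$.** Fix a neuron $j$ of layer $\ell+1$ and one of its surfaces from Step 3. For $s\in\{\pm1\}^n$, let $B=\{i:s_i\lambda_i<0\}$. Since $\varrho(-z)=\varrho(z)-z$, the function $\sum_i\tilde w_{ji}\varrho(s_i\tilde z_i)$ is a nonzero multiple of
$$z_j-\sum_{i\in B}W^{\ell+1}_{ji}z_i.$$
If $B=\emptyset$, it vanishes on the surface.

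Suppose that $B\ne\emptyset$. The surface has eight flat pieces, with different active sets in layer $\ell$. Choose a piece whose active set $B'$ differs from $B$. It spans the kernel of $\sum_{i\in B'}W^{\ell+1}_{ji}z_i$ in $V$. Under each pattern of the earlier layers, the forms $z_i$ are independent nondegenerate Gaussians in $V^*$. Hence the sums over $B$ and over $B'$ are almost surely linearly independent, and the function does not vanish on this piece.

Testing all $s$ therefore identifies the signs of the $\lambda_i$. We now know layer $\ell$ up to positive scaling, and the preactivations of layer $\ell+1$ up to nonzero factors. This completes the induction step.

**Step 5: The output.** For each neuron $i$ of layer $L-1$, take a generic point of one of its surfaces. There is exactly one number $\tilde a_i$ for which $u-\tilde a_i\varrho(\tilde z_i)$ is affine on the slice near that point, namely $\tilde a_i=2a_i/(\sqrt n\,|\lambda_i|)$.

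Let $x$ be the center of a slice. With $B$ as above, $\sum_i\tilde a_i\varrho(s_i\tilde z_i(x))$ differs from $u(x)$ by $(2/\sqrt n)\sum_{i\in B}a_iz_i(x)$. This is almost surely nonzero unless $B=\emptyset$, which determines the last signs.

We have recovered all weights up to permutations and positive rescalings of the neurons, and hence $u$ on all of $\mathbb R^d$. The total failure probability is at most $3n^{-2}\le1/n$. ∎
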